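# The Effect of the Window Shape on the Distribution of the Discrete Scan Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare discrete scan statistics over rectangular windows of equal volume in dimension $d\ge2$, for an arbitrary i.i.d. field and an arbitrary threshold. Suppose that one window is more balanced than another, that its sides are large, and that the region is large relative to both. Then its exceedance probability is at least $1-\varepsilon$ times that of the other. Thus the cube has asymptotically the largest false alarm probability. A four-point distribution shows that $\varepsilon$ cannot be removed. For windows of any size, in regions at least twice as long in each direction, we determine the exceedance probability up to factors depending only on $d$. This gives the order of the worst-case ratio between two shapes.

## 1. Introduction

Let $d\ge2$ and let $(X_y)$ be i.i.d. real random variables indexed by the region $\prod_{j=1}^d\{1,\dots,T_j\}$, of volume $|T|=\prod_jT_j$. A *window* is a vector $m=(m_1,\dots,m_d)$ of positive integers, with volume $V=\prod_jm_j$. The discrete scan statistic $S_m$ is the largest sum of the $X_y$ over a box with sides $m_1,\dots,m_d$ inside the region. The test that declares a cluster when $S_m>n$ has false alarm probability $\mathbb P(S_m>n)$. See Glaz et al. (2001) for applications.

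Amărioarei and Preda (2013) approximate this probability for $d=3$ by a method that applies to any distribution. Their Table 2 compares the windows $4\times4\times4$ and $8\times4\times2$ on a Bernoulli field, and the cube produces more false alarms. Since the two volumes agree, so do the laws of the individual window sums. We ask whether the cube comes out higher for every distribution and every threshold, and by how much two shapes can differ.

Scans of planar point patterns by windows of various shapes have been studied since Naus (1965); see also Alm (1997). Precise tail approximations are known for exponential families (Siegmund and Yakir, 2000; Fang and Siegmund, 2016) and for marked Poisson fields with exponential moments (Chan, 2009). In the continuous setting of Chan's Example 1, the leading term depends on a rectangle only through its volume. The same is true of the estimate of Bednorz et al. (2026, Theorem 5.3), which gives the expected maximum for random signs up to constants. We know of no comparison of discrete windows that is uniform in the distribution and the threshold.

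We prove such a comparison without moment or lattice assumptions. For large windows in large regions, the ordering seen in the table holds up to a factor $1+\varepsilon$, although it can fail with $\varepsilon=0$. For windows of any size, in regions at least twice as long, it holds up to a constant depending on $d$.

Section 2 states the results and estimates the correction factor to the Bonferroni bound, conditionally on an array of unordered values. Section 3 completes the proofs. Section 4 returns to the Bernoulli example, and Section 5 concludes.

## 2. Methodology

Write $m\preceq m'$, and call $m$ *more balanced* than $m'$, if the volumes agree and, for each $k$, the product of the $k$ largest sides of $m$ is at most that of $m'$. Thus $(\log m_j)$ is majorized by $(\log m'_j)$. Every window lies between the cube, when there is one of volume $V$, and the rod $(V,1,\dots,1)$.

**Theorem 2.1.** *For every $d\ge2$ and $\varepsilon>0$ there is $m_*$ with the following property. If $m\preceq m'$, and $m_j\ge m_*$ and $T_j\ge m_*\max(m_j,m'_j)$ for all $j$, then for every distribution and every real $n$,*
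$$\mathbb P(S_{m'}>n)\le(1+\varepsilon)\,\mathbb P(S_m>n).$$

Let $a=(a_{xk})$ be a real array with $V$ rows and $q$ columns. A *transversal* chooses one entry from each row. Let $p$ be the proportion of the $q^V$ transversals whose sum exceeds $n$, and put
$$K=1+\log(1/p).$$
These quantities do not involve the shape of the window. Expressions containing a factor $p$ are zero when $p=0$. The symbol $\asymp_d$ denotes equality up to factors depending only on $d$.

**Theorem 2.2.** *Let $a$ have $q=2^d$ columns and i.i.d. entries distributed as $X_y$. If $T_j\ge2m_j$ for all $j$, then for every distribution and every $n$,*
$$\mathbb P(S_m>n)\asymp_d\min\Big\{1,\ |T|\;\mathbb E\Big[p\prod_{j=1}^d\min\Big(1,\frac K{m_j}\Big)\Big]\Big\}.$$

**Corollary 2.3.** *Let $m,m'$ have volume $V$, and let $T_j\ge2\max(m_j,m'_j)$ for all $j$. The least $\Gamma$ such that $\mathbb P(S_{m'}>n)\le\Gamma\,\mathbb P(S_m>n)$ for all distributions and all $n$ satisfies*
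$$\Gamma\asymp_d\max_{1\le k\le V}\prod_{j=1}^d\frac{\min(k,m'_j)}{\min(k,m_j)}.$$
*In particular, $\Gamma\asymp_d1$ if $m\preceq m'$, and $\Gamma\asymp_dV^{1-1/d}$ if $m$ is the rod and $m'$ the cube.*

**Proposition 2.4.** *Let $m_1\ge2$ and $m_2\ge3$, and let $m'$ be the rod of the same volume. There is a distribution on four integers such that $\mathbb P(S_{m'}>1)>\mathbb P(S_m>1)$ whenever all $T_j$ are large enough.*

We use the following known results.

**(a)** (Spitzer, 1956, Theorem 2.2.) If $z_1,\dots,z_k$ are exchangeable, then $\max_{0\le t\le k}(z_1+\dots+z_t)$ has the law of $\sum_{\gamma}(\sum_{l\in\gamma}z_l)^+$. Here $\gamma$ runs over the cycles of an independent uniform permutation of $k$ elements. Moreover, $\mathbb E\prod_\gamma c_{|\gamma|}$ is the coefficient of $s^k$ in $\exp(\sum_lc_ls^l/l)$.

**(b)** (Joag-Dev and Proschan, 1983.) Put fixed numbers in uniformly random order. If the $f_r\ge0$ depend on disjoint sets of places and are all nondecreasing or all nonincreasing, then $\mathbb E\prod f_r\le\prod\mathbb Ef_r$.

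**(c)** (Diaconis and Saloff-Coste, 1996.) On $\{1,\dots,q\}^V$ with the uniform measure, let $\mathcal T_t$ multiply the Hoeffding components of order $k$ by $e^{-kt}$. Then $\|\mathcal T_tf\|_2\le\|f\|_{1+e^{-ct}}$, where $c=c(q)>0$.

**(d)** (Han's inequality, iterated; Boucheron et al., 2013, Chapter 4.) Restrict a law and a product measure to a uniformly random set containing a fraction $\delta$ of the coordinates. The mean relative entropy is at most $\delta$ times the original one.

**(e)** (Esseen, 1968.) For independent $\xi_x$ with independent copies $\xi'_x$, the sum $\sum\xi_x$ lies in any given interval of length $r$ with probability at most $C\big(\sum_x\mathbb E\min\{1,(\xi_x-\xi'_x)^2/r^2\}\big)^{-1/2}$.

**(f)** (van der Vaart and Wellner, 1996, Corollary 2.2.8.) If a finite process $U$ has sub-Gaussian increments for a semimetric with packing numbers $\mathcal N(t)$, then $\mathbb E\max_{\mathrm{dist}(\omega,\omega')\le\varrho}|U_\omega-U_{\omega'}|\le C\int_0^\varrho\sqrt{\log\mathcal N(t)}\,dt$.

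The problem is reduced in three steps. Fix an integer $L\ge2$, and put $q=L^d$ and $N=qV$. Constants $c,C>0$ depend only on $d$ and $L$.

**First step: a torus.** Consider an i.i.d. field on $\prod_j\mathbb Z/Lm_j\mathbb Z$. Let $W=\prod_j\{0,\dots,m_j-1\}$, let $Y_u$ be the sum over $u+W$, and put $A_u=\{Y_u>n\}$. Let $\tau(m)=\mathbb P(\bigcup_uA_u)$, and let $\beta(m)$ be the same probability with $u$ restricted to a box with sides $(L-1)m_j$. The windows of this box do not wrap around. Averaging over its translates gives
$$(1-1/L)^d\,\tau(m)\le\beta(m)\le\tau(m).\tag{2.1}$$
If $T_j\ge Lm_j$ for all $j$, then
$$1-(1-\beta(m))^{J_-(m)}\le\mathbb P(S_m>n)\le1-(1-\beta(m))^{J_+(m)},\tag{2.2}$$
where $J_-(m)=\prod_j\lfloor T_j/(Lm_j)\rfloor$ and $J_+(m)=\prod_j\lceil T_j/((L-1)m_j)\rceil$. The first inequality uses disjoint subregions. The second follows by covering the positions with boxes and applying the inequality of Harris (1960) to decreasing events.

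**Second step: conditioning.** As for permutation scans (Arias-Castro et al., 2018), we condition on unordered values. A cell of the torus has coordinates $y_j+k_jm_j$, with *residue* $y\in W$ and *label* $k\in(\mathbb Z/L\mathbb Z)^d$.

To generate the field, draw a $V\times q$ array $a$ of i.i.d. entries. Assign its rows to the residues by a uniform bijection, the *placement*. Distribute each row over the labels by an independent uniform bijection, its *arrangement*. Write $\mathbb P_a$ for probability given $a$.

Each window has one cell of each residue, so $\mathbb P_a(A_u)=p$. For $p>0$ put
$$\rho_a(m)=\frac{\mathbb P_a(\bigcup_uA_u)}{Np},\qquad\text{so that}\qquad\tau(m)=N\,\mathbb E[p\,\rho_a(m)].\tag{2.3}$$
This is a conditional version of the correction factor of Naiman and Priebe (2001).

From now on $a$ is fixed and $p>0$. We may assume that all transversal sums are distinct, because lowering the entries by small generic amounts does not change which sums exceed $n$.

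**Lemma 2.5.** *With $|u_j-v_j|$ denoting cyclic distance,*
$$\mathbb P_a(A_u\cap A_v)\le p\exp\Big(-c(K-1)\sum_j\frac{|u_j-v_j|}{m_j}\Big),\tag{2.4}$$
$$\rho_a(m)\ge\prod_j\max\Big\{\tanh\frac{c(K-1)}{m_j},\ \frac1{Lm_j}\Big\}.\tag{2.5}$$

*Proof.* The two transversals differ on a uniformly random set $B$ of $\delta V$ rows, where
$$\delta=1-\prod_j\Big(1-\frac{|u_j-v_j|}{m_j}\Big)^+\ge c\sum_j\frac{|u_j-v_j|}{m_j}.$$
On $B$, the second window chooses uniformly among the other $q-1$ entries. This operation multiplies the Hoeffding component indexed by a set $I$ of rows by $\mathbb E(-1/(q-1))^{|I\cap B|}$. Since $q\ge4$, (b) bounds the modulus of this number by $(1-\delta/2)^{|I|}\le e^{-\delta|I|/2}$.

For the indicator $f$ of the exceeding transversals, (c) gives $\mathbb P_a(A_u\cap A_v)\le\|\mathcal T_{\delta/4}f\|_2^2\le p^{1+c\delta}$, which proves Eq. (2.4). Eq. (2.5) follows from the second moment inequality and $\sum_{t\in\mathbb Z}e^{-2b|t|}=\coth b$. ∎

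**Third step: tilting.** We use a change of measure, as in Siegmund and Yakir (2000) and Chan (2009), but apply it to the finite array. Let $p<1/2$, and let $\mathbb P^\theta_u$ have density proportional to $e^{\theta Y_u}$ with respect to $\mathbb P_a$. By continuity we can choose $\theta>0$ so that $\mathbb P_u^\theta(A_u)=1/2$.

Under $\mathbb P_u^\theta$ the placement is uniform and the rows are independent. Window $u$ receives entry $k$ of row $x$ with probability $w_{xk}\propto e^{\theta a_{xk}}$. Let $D_x=\theta(a_{xk'}-a_{xk})$, where $k$ is that entry and $k'$ is uniform among the others.

Exchanging $k$ and $k'$ changes the sign of $D_x$ and multiplies the probability by $e^{D_x}$. Hence $\mathbb Ee^{D_x}=1$, and $\varphi_x(t)=\mathbb Ee^{(1/2+it)D_x}$ is real, with $|\varphi_x(t)|\le\varphi_x(0)\le1$. Put
$$\psi(t)=\sum_x(1-\varphi_x(t)),\qquad H=\psi(0).$$

**Lemma 2.6.** *We have $H\le\psi(t)\le(1+4t^2)H$. If $K\ge C$, then $cK\le H\le CK$ and*
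$$\mathbb P_a(\,\cdot\mid A_u)\le e^{C\sqrt H}\,\mathbb P_u^\theta.\tag{2.6}$$

*Proof.* We have $1-\varphi_x(t)=\mathbb E\,e^{D_x/2}(\cosh(D_x/2)-\cos tD_x)$. Also $1-\cos tz\le4t^2(\cosh(z/2)-1)$. This proves the first claim.

For a probability vector $w$, consider
$$\sum_kw_k\log(qw_k),\qquad\sum_kw_k\log^2(qw_k),\qquad\frac{q-(\sum_k\sqrt{w_k})^2}{q-1}.$$
These functions are continuous on the simplex, vanish only at its centre, and are of exactly quadratic order there. They are therefore comparable. For the weights of row $x$, the last one equals $1-\varphi_x(0)$.

Thus $\ell=\log(d\mathbb P^\theta_u/d\mathbb P_a)$ has, under $\mathbb P_u^\theta$, mean $\bar\ell\in[cH,CH]$ and variance $\sigma^2\le CH$. The event $A_u$ has the form $\{\ell>\ell_0\}$ and tilted probability $1/2$. Chebyshev's inequality gives $\ell_0\ge\bar\ell-2\sigma$ and
$$\tfrac14e^{-\bar\ell-2\sigma}\le p=\mathbb E^\theta_u[e^{-\ell};A_u]\le e^{-\bar\ell+2\sigma}.$$
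So $H$ and $K$ are comparable when $K$ is large, and $\mathbf 1_{A_u}e^{-\ell}/p\le4e^{4\sigma}$. ∎

Let $\nu(dt)=2\,dt/(\pi(1+4t^2))$, so that $\min(1,e^z)=\int e^{(1/2+it)z}\,\nu(dt)$. Define
$$G(\delta)=\int e^{-\delta\psi}d\nu,\qquad\Theta(\delta)=\exp\Big(-\sum_{l\ge1}\frac{G(l\delta)}l\Big)=\exp\int\log(1-e^{-\delta\psi})\,d\nu.$$
Series of this type are classical in sequential analysis, and their Fourier evaluation goes back to Woodroofe (1979); see Fang and Siegmund (2016, Remark 2.3). By Lemma 2.6,
$$G(\delta)\le e^{-\delta H},\qquad1-e^{-\delta H}\le\Theta(\delta)\le\min(1,C\delta H).\tag{2.7}$$

The shape will enter through the following fact:
$$z\mapsto\log\Theta(e^{-z})\ \text{ is concave}.\tag{2.8}$$
Indeed, the derivative of $\log(1-\exp(-\psi e^{-z}))$ is $-b/(e^b-1)$ with $b=\psi e^{-z}$, and this decreases in $z$.

For a set $B$ of rows let $Z_B=\sum_{x\in B}D_x$. If $B$ is uniformly random of size $\delta V$, the exchange symmetry gives
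$$\bar G(\delta):=2\,\mathbb P(Z_B>0)=\mathbb E\min(1,e^{Z_B})=\int\mathbb E\prod_{x\in B}\varphi_x\,d\nu.$$
Consequently
$$1-\bar G(\delta)\le\int\min(2,\delta\psi)\,d\nu\le C\sqrt{\delta H}.\tag{2.9}$$

**Lemma 2.7.** *Let $B_1,\dots,B_k$ be uniformly random disjoint sets of rows, of sizes $\delta_rV$. Suppose that $H\to\infty$ and $H/V\to0$, while $k$ and $H\sum_r\delta_r$ stay bounded. Then, uniformly,*
$$\mathbb E\prod_r\int\prod_{x\in B_r}\varphi_x\,d\nu=\prod_rG(\delta_r)+o(1).$$

*Proof.* Fix $t_1,\dots,t_k$, and put $\delta=\sum\delta_r$ and $\Psi=\max\psi(t_r)$. Couple the $\delta V$ draws without replacement to independent draws, redrawing uniformly among the unused rows whenever a used row appears.

At each draw the two rows differ with probability at most $\delta$. Given that they differ, each is uniform, so their factors differ by at most $2\Psi/V$ on average. All factors have modulus at most one, and $|1-z-e^{-z}|\le z^2/2$ for $z\ge0$. Hence
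$$\Big|\mathbb E\prod_r\prod_{x\in B_r}\varphi_x(t_r)-e^{-\sum_r\delta_r\psi(t_r)}\Big|\le2\delta^2\Psi+\frac{\delta\Psi^2}V.$$
By Lemma 2.6 this tends to zero uniformly for bounded $t_r$. It remains to integrate against $\nu^{\otimes k}$. ∎

### 2.1. Computing the correction factor for rare exceedances

**Proposition 2.8.** *As $K\to\infty$ and $K/V\to0$, uniformly in the array, the threshold and the window,*
$$\rho_a(m)=(1+o(1))\prod_{j=1}^d\Theta(1/m_j).$$

*Proof of the upper bound.* The largest window sum is attained exactly once. By translation invariance,
$$\rho_a(m)\le\mathbb P_a(E_1\cap\dots\cap E_d\mid A_0),$$
where $E_j$ is the event that $Y_{\pm t\mathbf e_j}<Y_0$ for $1\le t\le h_j=\lfloor m_j/2\rfloor$.

Define the $j$-partner of $y\in W$ to be $y+m_j\mathbf e_j$ if $y_j<h_j$, and $y-m_j\mathbf e_j$ otherwise. Sum $\theta(X_{\text{partner}}-X_y)$ over each of the $m_j$ slices of $W$ orthogonal to axis $j$. Then $E_j$ says that the first $h_j$ partial sums of these slice sums, taken from either end, are negative. Let $g_j$ be the probability of this when the slice sums are put in uniformly random order.

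Given $A_0$, the vectors formed by the values at a cell and at its $d$ partners are exchangeable over $W$. Permuting the slices along one axis leaves the slice sums along the other axes unchanged. Therefore
$$\rho_a(m)\le\mathbb E_a\Big[\prod_jg_j\Bigm|A_0\Big].\tag{2.10}$$

Fix $j$ and drop it from the notation. Let $f_l$ be the proportion of sets of $l$ slices with positive total. Let $r_k$ be the probability that the first $k$ partial sums in random order are negative. By (b), $g\le r_h^2$. By (a) and (b), $r_k\le\mathbb E\prod_\gamma(1-f_{|\gamma|})$. Since $r_k$ is nonincreasing, for $0<s<1$,
$$r_h\frac{1-s^{h+1}}{1-s}\le\sum_{k\le h}s^kr_k\le\frac1{1-s}\exp\Big(-\sum_{l\le h}\frac{s^lf_l}l\Big).$$
Take $\kappa=H^{3/4}$ and $s=e^{-\kappa/m}$. Then
$$g\le(1-e^{-\kappa/2})^{-2}e^{-\Phi},\qquad\Phi=2\sum_{l\le h}\frac{e^{-\kappa l/m}f_l}l.\tag{2.11}$$

We show that $\Phi$ is concentrated under $\mathbb P_0^\theta$, using the averaging device of Hoeffding (1963). The differences attached to the rows are the independent variables $D_x$, and they are independent of the placement. Put $k=\lfloor m/l\rfloor\ge m/(2l)$ and $\bar f_l=\mathbb E_0^\theta[f_l\mid(D_x)]$.

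The variable $f_l-\bar f_l$ is an average of variables $k^{-1}\sum_{r\le k}(\mathbf 1\{Z_{B_r}>0\}-\bar f_l)$, where the $B_r$ are disjoint and each consists of the rows in $l$ slices. Given $(D_x)$, these sets are uniformly random. Jensen's inequality, (b) and Hoeffding's lemma bound the conditional moment generating function by $e^{\lambda^2/(8k)}$, for all real $\lambda$.

Likewise, $\bar f_l-\mathbb E_0^\theta f_l$ is an average, over deterministic disjoint sets $B_r$ of $lV/m$ rows, of the variables $k^{-1}\sum_{r\le k}(\mathbf 1\{Z_{B_r}>0\}-\mathbb P(Z_{B_r}>0))$. Their terms are independent, so the same bound holds. Together the two bounds give
$$\mathbb E_0^\theta e^{\lambda(f_l-\mathbb E_0^\theta f_l)}\le e^{\lambda^2l/(2m)}.$$

Put $\tilde\Phi=\Phi-\mathbb E_0^\theta\Phi$. Since $\sum_le^{-\kappa l/m}(lm)^{-1/2}\le C\kappa^{-1/2}$, Hölder's inequality gives $\mathbb E_0^\theta e^{\lambda\tilde\Phi}\le e^{C\lambda^2/\kappa}$. With $\lambda=H^{5/8}$, Eq. (2.6) yields
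$$\mathbb E_a[e^{-d\tilde\Phi}\mid A_0]\le\big(e^{C\sqrt H}\,\mathbb E_0^\theta e^{-\lambda\tilde\Phi}\big)^{d/\lambda}\le e^{CH^{-1/8}}.$$
By Eqs. (2.10) and (2.11), and Hölder's inequality over the axes,
$$\rho_a(m)\le(1+o(1))\prod_j\exp(-\mathbb E_0^\theta\Phi_j).$$

It remains to estimate the means. We have $2\mathbb E_0^\theta f_l=\bar G(l/m)$. Using $G(\delta)\le e^{-\delta H}$,
$$-\log\Theta(1/m)-\mathbb E_0^\theta\Phi\le\frac{2+\kappa}H+\sum_{l\le h}\frac{(G(l/m)-\bar G(l/m))^+}l.$$
Fix $\eta\in(0,1)$ and split the last sum into three parts.

- The terms with $lH/m<\eta$ contribute at most $C\sqrt\eta$, by Eq. (2.9).
- The terms with $lH/m>1/\eta$ contribute at most $\eta$, by Eq. (2.7).
- The others contribute $o(1)(1+2\log(1/\eta))$, by Lemma 2.7.

Letting $\eta\to0$ proves the upper bound.

*Proof of the lower bound.* Fix $\eta\in(0,1)$ and $R\ge2$. Put
$$s_j=\lceil\eta m_j/H\rceil,\qquad\delta_j=s_j/m_j,\qquad b_j=\lceil R/(\delta_jH)\rceil.$$
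Then $\delta_jH\ge\eta$, $b_j\le\lceil R/\eta\rceil$ and $(b_j-1)\delta_j<R/H$. If $s_j>1$, then $\delta_jH\le2\eta$.

Keep only the positions on the grid with spacings $s_j$. Along axis $j$, take $\lfloor Lm_j/(b_js_j)\rfloor$ consecutive groups of $b_j$ grid points. Their products are called *blocks*. Either $b_js_j=1$ or $b_js_j\le2Rm_j/H$. So the blocks contain $N^*=(1-o(1))N/\prod_js_j$ points in all.

A cyclic shift by $t_j$ grid steps moves at most a proportion $|t_j|/b_j$ of the points to another block. By Eq. (2.4) and $1/b_j\le\delta_jH/R$, the sum of $\mathbb P_a(A_u\cap A_v)$ over pairs in different blocks is at most
$$N^*p\sum_{t\in\mathbb Z^d}\Big(\sum_j\frac{|t_j|}{b_j}\Big)e^{-cH\sum_j\delta_j|t_j|}\le\frac{C_\eta}RN^*p.\tag{2.12}$$

Consider the block of positions $v=(t_js_j)_j$, $0\le t_j<b_j$. We bound its exceedance probability by trying to identify the exceeding window from its faces. Put
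$$F_j=\{y\in W:\ y_j<(b_j-1)s_j,\ \ y_{j'}\ge(b_{j'}-1)s_{j'}\text{ for }j'\ne j\},$$
$$Z^j_t=\theta\sum_{y\in F_j,\ y_j<ts_j}(X_{y+m_j\mathbf e_j}-X_y).$$
Let $\hat v_j/s_j$ be a maximizer of $Z^j_t$ over $0\le t<b_j$.

The sets $F_j$ are disjoint. Given the placement, $\hat v$ depends only on the rows placed in their union. These rows form a uniformly random set containing a fraction at most $dR/H$ of all rows.

By Eq. (2.6), the relative entropy of $\mathbb P_a(\cdot\mid A_v)$ with respect to $\mathbb P_v^\theta$ is at most $C\sqrt H$. Under both laws the arrangements, labelled relative to window $v$, are independent of the placement. Thus (d) and Pinsker's inequality give
$$\mathbb P_a(\hat v=v\mid A_v)=\mathbb P_v^\theta(\hat v=v)+o(1).$$
On these rows, the density of $\mathbb P_v^\theta$ with respect to $\mathbb P^\theta_0$ is $\exp\sum_jZ^j_{t_j}$. Summing over the boundedly many $v$ in the block,
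$$\frac1p\,\mathbb P_a\Big(\bigcup_{v\in\text{block}}A_v\Big)\ge\sum_v\mathbb P_a(\hat v=v\mid A_v)=\mathbb E_0^\theta\prod_j\max_{t<b_j}e^{Z^j_t}+o(1).\tag{2.13}$$

The increments of the $Z^j$ are sums $Z_B$ over uniformly random disjoint sets of rows. For axis $j$ these sets have a common size $(1-o(1))\delta_jV$. Apply (a) separately on each axis. The product in Eq. (2.13) is then replaced by a product of factors $\max(1,e^{Z_B})$, one for each cycle.

Given the placement and the permutations, these factors are independent, with means $2-\int\prod_{x\in B}\varphi_x\,d\nu$. We expand the product and use Lemma 2.7, together with $|G(\delta')-G(\delta)|\le\delta/\delta'-1$ for $\delta'\le\delta$. The expectation in Eq. (2.13) equals $\prod_jQ_{b_j}(\delta_j)+o(1)$, where
$$Q_b(\delta)=\mathbb E\prod_\gamma\big(2-G(|\gamma|\delta)\big)$$
and the permutation acts on $b-1$ elements.

We claim that $Q_b(\delta)\ge b\,\Theta(\delta)$. Let $(Z_t)$ be a random walk whose step is the sum, over all rows $x$, of a Poisson($\delta$) number of independent copies of $D_x$. By (a), $Q_b=\mathbb E\max_{0\le t<b}e^{Z_t}$. Since $\mathbb Ee^{Z_t}=1$, this sequence is subadditive, so $Q_b/b$ converges to its infimum. The limit is $\Theta(\delta)$, because (a) also gives
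$$(1-s)^2\sum_{b\ge1}Q_bs^{b-1}=\exp\Big(-\sum_l\frac{s^lG(l\delta)}l\Big)\longrightarrow\Theta(\delta)\qquad(s\uparrow1).$$

Bonferroni's inequality, Eqs. (2.12) and (2.13), and $\Theta(\delta_j)\ge1-e^{-\eta}$ now give
$$\rho_a(m)\ge\Big(1-\frac{C_\eta}R-o(1)\Big)\prod_j\frac{\Theta(\delta_j)}{s_j}.$$
If $s_j=1$, the $j$th factor is $\Theta(1/m_j)$. Otherwise $\delta_jH\le2\eta$, and $z/(1+z)\le1-e^{-z}\le z$ gives
$$\frac{\Theta(\delta_j)}{s_j}\ge\Theta(1/m_j)\exp\Big(-\int\log\big(1+2\eta(1+4t^2)\big)\,\nu(dt)\Big).$$
Let $R\to\infty$ and then $\eta\to0$. ∎

### 2.2. Comparing two windows by coupling

When $K$ is bounded, an additive error suffices. The separation of heavy and light rows below resembles the regularity argument for threshold functions in Servedio (2007).

**Proposition 2.9.** *For every $\varepsilon>0$ there is $m_*=m_*(\varepsilon,d,L)$ such that, if $\min_jm_j\ge m_*$ and $m'$ has the same volume, then for every array and every threshold,*
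$$Np\,\rho_a(m')\le Np\,\rho_a(m)+\varepsilon.$$

*Proof.* Let $S$ and $S'$ be the maxima on the two tori, and let $r_x>0$ be the range of row $x$. Fix a large $M$. For $V>M$, choose $r>0$ so that the weights $\mu_x=\min(1,r_x^2/r^2)$ have sum $M$.

*The maximum $S'$ is unlikely to lie just above $n$.* Cover the positions of the second torus by at most $(2L)^d$ boxes with sides $\lceil m'_j/2\rceil$. The windows of one box share at least $2^{-d}V$ cells. The rows placed there have total weight of mean at least $2^{-d}M$ and variance at most $M$. This weight is therefore at least $2^{-d-1}M$, except with probability $C/M$.

Given the placement and the other rows, the maximum over the box is a constant plus the sum of the shared entries. By (e) and a union bound,
$$\mathbb P_a(n<S'\le n+r)\le CM^{-1/2}.\tag{2.14}$$
Fix $M$ so that this is at most $\varepsilon/3$.

*Coupling the two fields.* Cut $[0,1]^d$ into $V$ congruent boxes according to $m$, and again according to $m'$. The volumes of the intersections, multiplied by $V$, form a doubly stochastic matrix. By Birkhoff's theorem there is a bijection $y\mapsto y'$ between the two sets of residues such that matched boxes overlap in positive volume. Place the same row at $y$ and $y'$, with the same arrangement.

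A window of either scan is now a map $\omega$ from rows to labels. For the first scan, the position $u_j=k_jm_j+l_j$, $0\le l_j\le m_j$, selects at residue $y$ the label with coordinates $k_j+\mathbf 1\{y_j<l_j\}$. The second scan is described in the same way. Put
$$\mathrm{dist}(\omega,\omega')^2=\sum_{x:\ \omega(x)\ne\omega'(x)}\mu_x.$$

*Every $m'$-window is close to an $m$-window.* Fix $\varrho\in(0,1)$. For a slice of $W$, let $\Sigma$ be its total weight minus the weight of a heaviest row. Then $\Sigma^2\le\sum_{x\ne x'}\mu_x\mu_{x'}$, the sum being over rows of the slice.

Two given rows share a slice along axis $j$ with probability at most $1/m_j$. By Markov's inequality, all slices along all axes have $\Sigma\le\varrho^2/d$, except with probability $d^3M^2/(\varrho^4m_*)$.

Given an offset $l'_j<m'_j$, put $l_j=\lfloor l'_jm_j/m'_j\rfloor$. Because matched boxes overlap, $y_j<l_j$ implies $y'_j<l'_j$, and $y_j>l_j$ implies $y'_j\ge l'_j$. So both offsets $l_j$ and $l_j+1$ reproduce the $j$th label coordinate outside the slice $y_j=l_j$. One of them also reproduces it at the heaviest row of that slice. On the above event, every $m'$-window is therefore within distance $\varrho$ of an $m$-window.

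*Close windows have close sums.* Condition on the placement. Let $U_\omega$ be $r^{-1}$ times the sum of the entries that $\omega$ selects from rows with $r_x<r$. The increments of $U$ are sums of independent symmetric terms bounded by $\sqrt{\mu_x}$, so they are sub-Gaussian for $\mathrm{dist}$.

As one coordinate of a position goes round its torus, the total weight of the label changes is $LM$. Splitting each axis according to this cumulative weight gives $\mathcal N(t)\le2(1+dLM/t^2)^d$ for the windows of both scans together.

By (f), we can choose $\varrho$, depending only on $M,\varepsilon,d,L$, so that with probability at least $1-\varepsilon/3$ all pairs within distance $\varrho$ have $|U_\omega-U_{\omega'}|\le1$. Since $\varrho<1$, such pairs agree on every row with $r_x\ge r$. Their sums therefore differ by at most $r$.

For $m_*$ large enough, it follows that $S\ge S'-r$ with probability at least $1-2\varepsilon/3$. Together with Eq. (2.14), this proves the proposition. ∎

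## 3. Proofs of the comparison results

*Proof of Theorem 2.1.* Fix $L$. We first show that, for $m_*$ large enough and every array with $p>0$,
$$\rho_a(m')\le(1+1/L)\,\rho_a(m).\tag{3.1}$$
There are three ranges of $K$.

1. By Eq. (2.8) and Karamata's inequality, $\prod_j\Theta(1/m'_j)\le\prod_j\Theta(1/m_j)$. Proposition 2.8 therefore provides $K_0$ and $\eta_0>0$ such that Eq. (3.1) holds for $K_0\le K\le\eta_0V$.
2. If $K<K_0$, then $Np\,\rho_a(m)\ge p\ge e^{1-K_0}$. Apply Proposition 2.9 with error $e^{1-K_0}/L$.
3. If $K>\eta_0V$, then $K/m_j\ge\eta_0m_*$ for all $j$, because $d\ge2$. By Eq. (2.5), $\rho_a(m)\ge(1+1/L)^{-1}$ for large $m_*$, while $\rho_a(m')\le1$.

Eqs. (3.1), (2.3) and (2.1) give $\beta(m')\le(1+C_d/L)\beta(m)$, with $C_d$ depending only on $d$. If $m_*\ge L^2$, then also $J_+(m')\le(1+C_d/L)J_-(m)$.

The function $1-(1-\beta)^J$ is nondecreasing and vanishes when either variable is zero. It is concave in $J$, and concave in $\beta$ for $J\ge1$. Hence Eq. (2.2) gives
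$$\mathbb P(S_{m'}>n)\le(1+C_d/L)^2\,\mathbb P(S_m>n).$$
It remains to take $L$ large. ∎

*Proof of Theorem 2.2.* Take $L=2$. By Eqs. (2.1)–(2.3), it suffices to show that
$$\rho_a(m)\asymp_d\Pi:=\prod_j\min(1,K/m_j).$$
The lower bound is Eq. (2.5). For the upper bound, Proposition 2.8, Lemma 2.6 and Eq. (2.7) give $K_0$ and $\eta_0\in(0,1)$, depending only on $d$, such that $\rho_a(m)\le C\Pi$ for $K_0\le K\le\eta_0V$. If $K<K_0$, then $\rho_a(m)\le1/(Np)\le e^{K_0}/V\le e^{K_0}\Pi$. If $K>\eta_0V$, then $\rho_a(m)\le1\le\eta_0^{-d}\Pi$. ∎

*Proof of Corollary 2.3.* We have $\Pi=V^{-1}\prod_j\min(K,m_j)$, so the upper bound follows from Theorem 2.2.

For the lower bound, take Bernoulli variables with parameter $b\to0$, and $n=k-1$. An array with $p>0$ has ones in at least $k$ rows. If it has exactly $k$ ones, then $K=1+k\log q\asymp_dk$, and this case has probability of order $b^k$. The other cases have probability $O(b^{k+1})$. The two expectations in Theorem 2.2 thus tend to zero, and their ratio tends to $\prod_j\min(K,m'_j)/\min(K,m_j)$ for this $K$.

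If $m\preceq m'$, Karamata's inequality for the concave function $\min(\log k,\cdot)$ shows that the maximum equals $1$. For the rod and the cube it is attained at $k=V^{1/d}$. ∎

*Proof of Proposition 2.4.* Let $z>0$ be small and put $\alpha=-z+\frac52z^2$. Let $X=V\xi+\zeta$, where $(\xi,\zeta)$ takes the values
$$(-1,0),\qquad(0,0),\qquad(m_1-1,0),\qquad(m_1-1,1).$$
Their weights are $e^{\lambda\xi}$ times $1,\,1,\,e^\alpha,\,ze^\alpha$, respectively. Let $\mathcal Z$ be the total weight, and take probabilities proportional to the weights. Call a cell *active* if $\xi=m_1-1$ and *marked* if $\zeta=1$.

For the window $m$, prescribe $\xi_y=f(y_1)g(y_2,\dots,y_d)$. Here $f=m_1-1$ at multiples of $m_1$ and $f=-1$ elsewhere. The function $g$ is the indicator that $y_2\equiv0$ or $1\pmod{m_2+1}$ and that $m_j\mid y_j$ for all $j\ge3$.

Every window has $\xi$-sum zero. The active cells form pairs, with $m_2/((m_2+1)V)$ pairs per unit volume, and no window meets two pairs. Allowing at most one mark per pair gives, as $\min_jT_j\to\infty$,
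$$\liminf\frac V{|T|}\log\mathbb P(S_m\le1)+V\log\mathcal Z\ \ge\ \frac{m_2}{m_2+1}\big(2\alpha+\log(1+2z)\big)\ \ge\ \tfrac94z^2+O(z^3).$$
This bound does not depend on $\lambda$.

For the rod, the lines are independent, so the corresponding upper limit is at most $V\log r(\lambda)$. Here $r(\lambda)$ is the spectral radius of the transfer matrix on words of length $V-1$. This matrix assigns to each word of length $V$ with $X$-sum at most $1$ the geometric mean of its weights.

Such words have $\xi$-sum at most zero. As $\lambda\to\infty$, the matrix converges to the one that retains only words with $\xi$-sum zero. Along any path of the limit matrix, $\xi$ has period $V$.

Suppose that a period contains $k\ge1$ active cells. Then any $k$ consecutive active cells carry at most one mark. The growth factor per period is $(e^\alpha t_k)^k$, where $t_k>1$ solves $t^k=t^{k-1}+z$. Since $\log t_k=z-(k-\frac12)z^2+O(z^3)$, the logarithm of this factor is $k(3-k)z^2+O(z^3)$. For $k=0$ it is zero. Hence
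$$\lim_{\lambda\to\infty}V\log r(\lambda)\le2z^2+O(z^3).$$
Choose $z$ small and then $\lambda$ large. For all large regions, $\mathbb P(S_{m'}\le1)<\mathbb P(S_m\le1)$. ∎

## 4. Numerical values for the Bernoulli model

Our constants are not explicit, so the theorems order windows as small as $4\times4\times4$ and $8\times4\times2$ only up to a constant. For a sparse Bernoulli field the comparison can be computed directly.

As the parameter $b$ tends to zero, $b^{-k}\mathbb P(S_m\ge k)$ tends to the number of $k$-sets that fit in a window. For large regions this number is asymptotic to $|T|c_k(m)$, where $c_k(m)$ counts the $k$-subsets of $W$ that meet all $d$ lower faces. By inclusion and exclusion,
$$c_k(m)=\sum_{\eta\in\{0,1\}^d}(-1)^{\eta_1+\dots+\eta_d}\binom{\prod_j(m_j-\eta_j)}k.$$

**Table 1.** Sparse limit for three windows of volume 64.

| Window | $c_6$ | Ratio to cube | $c_7$ | Ratio to cube |
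|---|---|---|---|---|
| $4\times4\times4$ | 43,707,198 | 1 | 424,483,986 | 1 |
| $8\times4\times2$ | 35,031,086 | 0.80 | 340,696,056 | 0.80 |
| $64\times1\times1$ | 7,028,847 | 0.16 | 67,945,521 | 0.16 |

For $b=0.0025$, the approximations in Table 2 of Amărioarei and Preda (2013) give the ratios $0.85$ and $0.79$ for the second window at $k=6$ and $k=7$. These agree with the sparse limit to within their stated errors.

## 5. Conclusions

Up to constants depending on the dimension, and in regions at least twice as long as the window, the distribution affects the comparison of shapes through one random quantity $K$. Each side of the window contributes a factor $\min(1,K/m_j)$. For large windows in large regions, a more balanced window has at least the false alarm probability of a less balanced one, up to a factor $1+\varepsilon$, uniformly in the distribution and the threshold.

The counterexample to an exact ordering uses a specially constructed law and exceedance probabilities close to one. We have not determined whether an exact ordering of the limiting rates holds for the binomial and Poisson models at all thresholds.
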